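\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Card}{Card}

\begin{document}

\title{A Short Proof of Global Convergence for Algorithms Based on Unions of Paracontractions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A. J. Zaslavski (2023) proved that the iterates of a set-valued operator built from finitely many paracontractions with a common fixed point converge from every starting point. We derive this theorem from one local observation: if an iterate is close to a point $p$ and the operator applied to it moves $p$, then the iteration never comes close to $p$ again. The proof needs neither asymptotic regularity nor the auxiliary subsequences of the classical argument for unrestricted products. The same observation gives Zaslavski's uniform bound on the number of long steps, and both of his theorems on Krasnosel'ski--Mann iterations.
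\end{abstract}

\section{Introduction}

Products of finitely many operators, taken in an arbitrary order, have been studied at least since the work of Amemiya and Ando \cite{aa}; see \cite{bruck,dkr,lin}. For continuous paracontractions of a Euclidean space with a common fixed point, Elsner, Koltracht and Neumann \cite[Theorem 1]{ekn} proved convergence to a common fixed point when each operator is used infinitely often. Tam \cite{tam}, extending work of Bauschke and Noll \cite{bn}, applied this theorem to set-valued operators whose values are selected from finitely many paracontractions. He obtained local convergence near strong fixed points, and global convergence when all the operators are active at such a point. Dao and Tam \cite{dt} treated Krasnosel'ski--Mann iterations. Zaslavski \cite{zas} then proved global convergence in metric spaces under a compactness assumption, whenever the operators have a common fixed point. This is Theorem 2.2 below.

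We know of two earlier routes to this theorem. The proof in \cite{zas} establishes a uniform descent lemma, sums it to show that the step lengths tend to zero, and uses this to confine the iterates to small balls around a cluster point. The shorter route is the classical argument for unrestricted products, written out for linear contractions in \cite[Lemma 7]{lin} and for relaxed nonexpansive maps in \cite[Theorem 4.1]{dt}. There one keeps only the operators used infinitely often and supposes that one of them moves a cluster point. Each term of a convergent subsequence is followed until the first time such an operator is applied. A further extraction makes this operator the same each time, the new subsequence is shown to have the same limit, and a passage to the limit gives a contradiction.

In this note these constructions are replaced by a statement about a single step, Lemma 3.1, which comes from extending one strict inequality to a neighborhood. It shows that the distance to a cluster point is nonincreasing as soon as the iterates enter a fixed ball around it, and convergence follows. The lemma holds at every point, with a radius independent of the trajectory, so the uniform estimate of \cite{zas} follows by counting the balls in a finite cover.

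The theorems are those of \cite{zas}, numbered as there. The two underlying facts are also old and are used in \cite{lin}: an operator that fixes a point cannot push the iterates away from it, and an operator that moves it brings it closer to a common fixed point. The induction that keeps the iterates in a ball appears in \cite[Section 5]{zas}. Our contribution is Lemma 3.1 and the shorter deductions it allows. No result of the cited papers is used in the proofs.

\section{Global convergence of iterates}

Let $C$ be a nonempty closed subset of a metric space $(X,\rho)$, and let $\theta\in C$. We write $B(x,r)$ for the closed ball with center $x$ and radius $r$, $\Fix(S)$ for the set of fixed points of a map $S$, and $\Card(D)$ for the cardinality of a set $D$. Let $T_1,\dots,T_m:C\to C$ be continuous, and let $\phi$ assign to each point of $X$ a nonempty subset of $\{1,\dots,m\}$. The assumptions of \cite{zas} are as follows.

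\begin{itemize}
\item[(A1)] The sets $C\cap B(\theta,M)$, $M>0$, are compact.
\item[(A2)] If $i\in\{1,\dots,m\}$, $z\in\Fix(T_i)$ and $x\in C$, then $\rho(z,T_i(x))\le\rho(z,x)$, and the inequality is strict when $T_i(x)\ne x$.
\item[(A3)] Every $x\in C$ has a neighborhood in $C$ whose points $y$ satisfy $\phi(y)\subset\phi(x)$.
\end{itemize}

Put
\[
T(x)=\{T_i(x):\ i\in\phi(x)\}\quad(x\in C),\qquad \bar F(T)=\bigcap_{i=1}^m\Fix(T_i).
\]
As in \cite{zas}, we assume throughout that $\bar F(T)\neq\emptyset$. A \emph{trajectory} is a sequence $\{x_t\}_{t=0}^\infty\subset C$ with $x_{t+1}\in T(x_t)$ for all $t\ge0$. (This inclusion is misprinted in \cite{zas} as $x_{t+1}\in F(x_t)$.) By (A2), every trajectory satisfies
\begin{equation}\label{fejer}
\rho(z,x_{t+1})\le\rho(z,x_t),\qquad z\in\bar F(T),\ t\ge0.
\end{equation}

The first theorem bounds the number of long steps. Its proof is in Section 4.

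\begin{theorem}
Let $M>0$ and $\epsilon\in(0,1)$, and suppose that $\bar F(T)$ meets $B(\theta,M)$. There is an integer $Q\ge1$ such that every trajectory with $x_0\in B(\theta,M)$ stays in $B(\theta,3M)$ and satisfies
\[
\Card\{t\ge0:\ \rho(x_t,x_{t+1})>\epsilon\}\le Q,\qquad \lim_{t\to\infty}\rho(x_t,x_{t+1})=0.
\]
\end{theorem}

The second theorem is the main one. Its proof, in Section 5, does not use Theorem 2.1.

\begin{theorem}
Every trajectory $\{x_t\}_{t=0}^\infty$ converges to a point $x_*\in C$. Moreover, there is an integer $t_0\ge1$ such that, for all $t\ge t_0$, we have $\phi(x_t)\subset\phi(x_*)$, and $T_i(x_*)=x_*$ for every $i\in\phi(x_t)$ with $x_{t+1}=T_i(x_t)$.
\end{theorem}

In particular, $x_*\in T(x_*)$.

\section{An auxiliary result}

\begin{lemma}
Let $p\in C$. Every sufficiently small $r>0$ has the following property. If a trajectory satisfies $x_t,x_s\in B(p,r)$ with $t<s$, and $i$ is any index with $x_{t+1}=T_i(x_t)$, then
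\[
T_i(p)=p\qquad\text{and}\qquad\rho(p,x_{t+1})\le\rho(p,x_t).
\]
\end{lemma}

\begin{proof}
Fix $z\in\bar F(T)$. If $T_i(p)\ne p$, then $\rho(z,T_i(p))<\rho(z,p)$ by (A2). The operators are continuous and finite in number, so for all small $r>0$,
\begin{equation}\label{gap}
\rho(z,T_i(x))<\rho(z,y)\quad\text{whenever } x,y\in C\cap B(p,r)\text{ and }T_i(p)\ne p.
\end{equation}
For $t$, $s$ and $i$ as in the statement, \eqref{fejer} gives $\rho(z,T_i(x_t))\ge\rho(z,x_s)$. Hence $T_i(p)=p$ by \eqref{gap}. The asserted inequality is now (A2) for the fixed point $p$.
\end{proof}

\section{Proof of Theorem 2.1}

Take $z\in\bar F(T)\cap B(\theta,M)$. If $x_0\in B(\theta,M)$, then \eqref{fejer} gives $\rho(\theta,x_t)\le M+\rho(z,x_0)\le3M$ for all $t$.

Around each point of the compact set $C\cap B(\theta,3M)$ choose a ball as in Lemma 3.1, of radius at most $\epsilon/2$. Finitely many of these balls, say $B_1,\dots,B_Q$, cover the set. They do not depend on the trajectory.

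Suppose that $\rho(x_t,x_{t+1})>\epsilon$, and choose $j$ with $x_t\in B_j$. Then $x_{t+1}\notin B_j$, so by Lemma 3.1 the trajectory visits $B_j$ for the last time at $t$. Each ball has at most one last visit, so there are at most $Q$ such $t$. This holds for every $\epsilon\in(0,1)$, with $Q$ depending on $\epsilon$, and therefore $\rho(x_t,x_{t+1})\to0$. \qed

\section{Proof of Theorem 2.2}

The trajectory is bounded by \eqref{fejer}, so it has a cluster point $x_*\in C$ by (A1). Choose a ball $B=B(x_*,r)$ as in Lemma 3.1, so small that $\phi(x)\subset\phi(x_*)$ for $x\in C\cap B$, as (A3) allows. Fix $t_0\ge1$ with $x_{t_0}\in B$.

The trajectory visits $B$ infinitely often, so the lemma applies at every visit. Thus, if $x_t\in B$ and $x_{t+1}=T_i(x_t)$, then
\[
T_i(x_*)=x_*\qquad\text{and}\qquad\rho(x_*,x_{t+1})\le\rho(x_*,x_t).
\]
By induction, $x_t\in B$ and these conclusions hold for all $t\ge t_0$. In particular $\phi(x_t)\subset\phi(x_*)$ for these $t$. Finally, the sequence $\{\rho(x_*,x_t)\}_{t\ge t_0}$ is nonincreasing and has $0$ as a cluster point, so $x_t\to x_*$. \qed

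\section{Krasnosel'ski--Mann iterations}

We keep the assumptions of Section 2. In addition, let $X$ be a normed space with $\rho(x,y)=\|x-y\|$, let $C$ be convex, and fix $\kappa\in(0,1]$. A \emph{relaxed trajectory} is a sequence $\{x_t\}_{t=0}^\infty\subset C$, together with parameters $\lambda_t\in[\kappa,1]$, such that for each $t\ge 0$ some $i\in\phi(x_t)$ satisfies
\begin{equation}\label{km}
x_{t+1}=(1-\lambda_t)x_t+\lambda_tT_i(x_t).
\end{equation}
This includes the case $\kappa<1/2$, $\lambda_t\in(\kappa,1-\kappa)$ considered in \cite{zas}. The next two theorems are proved in Section 7.

\begin{theorem}
Let $M>0$ and $\epsilon\in(0,1)$, and suppose that $\bar F(T)$ meets $B(\theta,M)$. There is an integer $Q\ge1$, independent of the choice of $\{\lambda_t\}\subset[\kappa,1]$, such that every relaxed trajectory with $x_0\in B(\theta,M)$ stays in $B(\theta,3M)$ and satisfies
\[
\Card\{t\ge0:\ \|x_t-x_{t+1}\|>\epsilon\}\le Q,\qquad \lim_{t\to\infty}\|x_t-x_{t+1}\|=0.
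\]
\end{theorem}

\begin{theorem}
Every relaxed trajectory converges to a point $x_*\in C$. Moreover, there is an integer $t_0\ge1$ such that, for all $t\ge t_0$, we have $\phi(x_t)\subset\phi(x_*)$, and $T_i(x_*)=x_*$ for every $i\in\phi(x_t)$ satisfying \eqref{km}.
\end{theorem}

\section{Proof of Theorems 6.1 and 6.2}

Sections 4 and 5 use the rule of iteration only through \eqref{fejer} and Lemma 3.1. It therefore suffices to prove these two statements for relaxed trajectories, with \eqref{km} in place of $x_{t+1}=T_i(x_t)$.

Suppose that \eqref{km} holds and that $w\in\Fix(T_i)$. The triangle inequality, (A2) and $\lambda_t\ge\kappa$ give
\begin{equation}\label{convex}
\begin{aligned}
\|w-x_{t+1}\|&\le(1-\lambda_t)\|w-x_t\|+\lambda_t\|w-T_i(x_t)\|\\
&\le(1-\kappa)\|w-x_t\|+\kappa\|w-T_i(x_t)\|\le\|w-x_t\|.
\end{aligned}
\end{equation}
Taking $w\in\bar F(T)$ proves \eqref{fejer}.

For the lemma, fix $p\in C$ and $z\in\bar F(T)$. If $T_i(p)\ne p$, then by (A2) the inequality
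\begin{equation}\label{kmgap}
(1-\kappa)\|z-x\|+\kappa\|z-T_i(x)\|<\|z-y\|
\end{equation}
holds at $x=y=p$. By continuity, for all small $r>0$ it holds for all such $i$ and all $x,y\in C\cap B(p,r)$. This choice of $r$ does not involve the parameters $\lambda_t$.

Now let $x_t,x_s\in B(p,r)$ with $t<s$, and let $i$ satisfy \eqref{km}. By \eqref{fejer} and \eqref{convex},
\[
\|z-x_s\|\le\|z-x_{t+1}\|\le(1-\kappa)\|z-x_t\|+\kappa\|z-T_i(x_t)\|.
\]
Thus \eqref{kmgap} fails for $x=x_t$ and $y=x_s$, so $T_i(p)=p$. Then \eqref{convex} with $w=p$ gives $\|p-x_{t+1}\|\le\|p-x_t\|$. This proves Lemma 3.1 for relaxed trajectories, and both theorems follow. \qed

\end{document}
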